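\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Gaussian Deconvolution Above the Rate of Innovation:\\
A Sharp Sampling Theorem for Signed Spikes,\\ Nonuniform Samples and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

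\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the sampling rate at which an arbitrarily long train of signed spikes can be recovered, stably and efficiently, from nonuniform samples of its convolution with a Gaussian. We assume that the number of spikes per unit length is bounded and that the samples are separated. The spikes may be arbitrarily close together. Recovery is possible if a fixed neighborhood of every interval contains $2+\eps$ samples for each spike in the interval and two for each corrupted sample in the neighborhood. For fixed values of these local parameters, the algorithm runs in polynomial time and is exact for data without dense noise. Its sensitivity to dense noise does not grow with the length of the train. Neither factor of two can be lowered, and stability fails for $\eps=0$. For trains of high density, sampled at a correspondingly high rate throughout the field of view and a margin around it, we reach the same threshold with a sequence of convex programs whose cost is polynomial in the density as well.
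\end{abstract}

\section{Introduction}

A point-source signal on the line is an atomic measure
\begin{equation}
\mu:=\sum_{t_j\in T}a_j\delta_{t_j},
\end{equation}
with finite support $T$ and real amplitudes of either sign. We want to recover it from the measurements
\begin{equation}\label{eq:data}
y_i:=(K*\mu)(s_i)+w_i+z_i,\qquad s_i\in S=\{s_1,\dots,s_n\}.
\end{equation}
Here $K(t):=\exp(-t^2/2)$, so lengths are measured in units of the kernel width. The vector $z$ is small dense noise. The vector $w$ consists of outliers of arbitrary size, located on an unknown set $\cN\subseteq S$. Models of this kind appear in microscopy, spectroscopy and heat-source localization.

Each spike has two unknown parameters. Twice the density of spikes is therefore called the \emph{rate of innovation} \cite{VMB}, and it is the natural candidate for a Nyquist rate. Prony's method attains it when the samples are equally spaced and uncorrupted \cite{VMB}. Convex programming attains it when the amplitudes are positive and the samples are uncorrupted \cite{SRR}.

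For signed spikes and nonuniform samples, Bernstein and Fernandez-Granda \cite{BF} proved that total-variation (TV) minimization is exact if the spikes are a few kernel widths apart and each has two samples within a fraction of a width. Their error bounds grow with the number of spikes. Their guarantee for outliers requires a fine uniform grid and corruptions at least $3.751$ widths apart. They asked what additional samples do for the separation and for robustness, and whether outliers can be handled under weaker conditions.

We show that, with a different decoder, an arbitrarily small fraction of additional samples removes all these restrictions. Suppose that the density of spikes is bounded, that the samples are separated, and that locally there are $2+\eps$ samples per spike and two per outlier. Then the spikes may be arbitrarily close, the samples may lie at any bounded distance from them, and the outliers may come in bursts. The error does not depend on the number of spikes. The running time is polynomial once the local parameters are fixed. For dense trains that are sampled densely everywhere, we give a second algorithm, based on convex programming, whose running time is also polynomial in the density.

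Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:ineq} proves the sampling inequality behind the main theorem, and Section~\ref{sec:dp} turns it into an algorithm. Section~\ref{sec:convex} analyzes the convex iteration. Section~\ref{sec:concl} lists open questions.

\section{Main Results}\label{sec:main}

\subsection{Conditions on the Spikes and the Samples}

We replace minimum separation by a bound on the local number of spikes, in the spirit of \cite{Donoho,MC}.

\begin{definition}[Regularity]
A set $T$ is $(\Delta,r)$-regular if every interval $[a,a+\Delta)$ contains at most $r$ of its points.
\end{definition}

For $r=1$ this is a minimum separation of $\Delta$. For $r\ge2$ the spikes can be arbitrarily close. We say that $S$ is \emph{$\kappa$-separated} if any two samples are at least $\kappa$ apart.

Let $T\subset[0,L)$ for a known integer $L$. The \emph{balance} of a set $A\subset\R$ is the number of clean samples in it minus the number of corrupted ones:
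\[
\bal(A):=|A\cap S|-2\,|A\cap\cN| .
\]

\begin{definition}[Sample Surplus]
The samples have surplus $\eps$ at proximity $\gamma$ if
\begin{equation}\label{eq:surplus}
\bal\big([a-\gamma,b+\gamma]\big)\ \ge\ \big\lfloor(2+\eps)\,|T\cap[a,b]|\big\rfloor
\qquad\text{for all }0\le a\le b\le L .
\end{equation}
\end{definition}

Without outliers and with $\eps=0$, Hall's marriage theorem shows that \eqref{eq:surplus} holds exactly when every spike can be given two samples of its own within distance $\gamma$. For well-separated spikes this is the sample-proximity condition of \cite{BF}. A positive $\eps$ asks for one more sample for every $1/\eps$ spikes.

The condition is local, so regions without spikes need no samples. It also covers homogeneous patterns. Consider a $(\Delta,r)$-regular signal and a uniform grid of step $\tau$ on $[-\gamma,L+\gamma]$, and suppose that at most a fraction $\beta$ of the samples is corrupted in each window of some fixed length. If $(1-2\beta)/\tau>2r/\Delta$, then \eqref{eq:surplus} holds for suitable $\eps>0$ and $\gamma$ that do not depend on $L$.

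\subsection{Sampling Theorem}

We measure the error locally, with the norm
\[
\|\nu\|_*:=\sup_\varphi\Big|\int\varphi\,d\nu\Big| .
\]
The supremum is over smooth $\varphi$ that are supported in an interval of length one and satisfy $|\varphi^{(l)}|\le1$ for $0\le l\le 2r-1$.

Running times count bit operations and involve a precision parameter $B$. The sample locations and the noise bound are rationals with at most $B$ bits, and $\|\mu\|_{\TV}:=\sum_j|a_j|$ and all $|y_i|$ are at most $2^B$. The algorithm may read as many digits of $y_i$ as it needs. Throughout, $c_*$ is an absolute constant.

\begin{theorem}[Proof in Sections~\ref{sec:ineq} and~\ref{sec:dp}]\label{thm:main}
Fix positive rationals $\eps,\gamma,\Delta,\kappa$ and an integer $r\ge1$. There are a constant $C$ and a deterministic algorithm, depending only on these parameters, with the following property.

Let $T\subset[0,L)$ be $(\Delta,r)$-regular, and let $S\subset[-\gamma,L+\gamma]$ be $\kappa$-separated. Assume that \eqref{eq:surplus} holds and that $\|z\|_\infty\le\xi$. Given $S,y,L,\xi$ and $B$, the algorithm uses at most $C(LB)^{c_*}$ operations and returns an atomic measure $\hat\mu$, with $(1/C,r)$-regular support, such that
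\begin{equation}\label{eq:mainbound}
\|\hat\mu-\mu\|_*\le C\xi+2^{-B}.
\end{equation}
\end{theorem}

There is no relation between $\Delta$, $\gamma$ and the width of the kernel. In particular, when $z=0$ the data determine $\mu$ among all signals that satisfy the hypotheses. The actual distance between the spikes affects only the number of digits that are needed.

\begin{corollary}[Exact recovery; proof in Appendix~\ref{app:cor}]\label{cor:exact}
In Theorem~\ref{thm:main}, let $z=0$, and choose $B$ so that all $|a_j|$ and all distances between spikes are at least $2^{-B}$. Then $|T|$ can be computed exactly, and every $t_j$ and $a_j$ to within $2^{-B}$, in $C(LB)^{c_*}$ operations.
\end{corollary}

The constant $C$ comes from a compactness argument and we do not estimate it. Theorem~\ref{thm:main} identifies a threshold. We do not claim that its algorithm is practical.

\subsection{Robustness to Dense Noise}

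The bound \eqref{eq:mainbound} controls the estimate at every scale.

\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:noise}
In Theorem~\ref{thm:main}, assume that $2^{-B}\le\xi$. The following statements hold with a constant $C'$ that depends only on $\eps,\gamma,\Delta,\kappa,r$.
\begin{enumerate}
\item Let $\varphi$ be a test function in the definition of $\|\cdot\|_*$. For all $x\in\R$ and $0<\rho\le1$,
\[
\Big|\int\varphi\Big(\frac{t-x}{\rho}\Big)\,d(\hat\mu-\mu)(t)\Big|\le C'\rho^{-(2r-1)}\xi .
\]
\item If $r=1$, then for every spike with $|a_j|\ge C'\xi$ there is a spike $\hat a\,\delta_{\hat t}$ of $\hat\mu$ such that $|\hat a-a_j|\le C'\xi$ and $|\hat t-t_j|\le C'\xi/|a_j|$.
\end{enumerate}
\end{corollary}

The exponent $2r-1$ is optimal. Indeed, a finite difference of order $2r-1$ and step $\rho$ is the difference of two signals with $r$ spikes each, and its convolution with $K$ is $O(\rho^{2r-1})$. For comparison with the second statement, the location error in \cite{BF} is of order $(\|z\|_2|T|^{1/2}/|a_j|)^{1/2}$.

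\subsection{Dense Spike Trains via Convex Programming}

The algorithm of Theorem~\ref{thm:main} searches over local configurations, which is expensive when many spikes fall within one kernel width. Our second theorem avoids this search. Divide the line into cells $I_j:=[j-\frac12,j+\frac12)$, and represent the signal by its Cauchy transform
\[
G(\zeta):=\sum_{t_j\in T}\frac{a_j}{\zeta-t_j}.
\]
We write $\|F\|_y$ for the $L^2$ norm of a function $F$ on the line $\im\zeta=y$.

\begin{theorem}[Proof in Section~\ref{sec:convex}]\label{thm:convex}
For every rational $0<\eps\le1$ there are constants $C$ and $H_1$ with the following property. Let $r\ge1$, $q\ge0$ and $N$ be integers such that
\[
N\ge\max\{(2+\eps)(r+q),\,C\},
\]
and set $M:=\lceil CN\rceil$. Assume that the spikes lie in $I_1,\dots,I_L$, with at most $r$ in each cell. Assume that $S$ consists of $N$ arbitrarily placed samples in each of the cells $I_{1-M},\dots,I_{L+M}$, and that at most $q$ samples per cell are corrupted. Let $\kappa$ be the smallest distance between two samples.

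Then the iteration of Section~\ref{sec:iter}, which starts from zero and solves two convex programs per step, produces rational functions $G_\ell$ such that
\begin{equation}\label{eq:convbound}
\|G_\ell-G\|_{H_1}\le2^{-\ell}\|\mu\|_{\TV}+e^{CN^2}\kappa^{-3N}\|z\|_2 .
\end{equation}
If $z=0$ and $B$ is as in Corollary~\ref{cor:exact}, then the spikes are recovered in the sense of that corollary in $C(nB)^{c_*}$ operations.
\end{theorem}

The margin contributes a vanishing fraction of the samples as $L/N\to\infty$.

\subsection{Optimality}

\begin{proposition}[Proof in Appendix~\ref{app:sharp}]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item In the model of Theorem~\ref{thm:convex}, let $N<2(r+q)$, let $M$ be arbitrary, and let $L$ be sufficiently large. For every placement of the samples, two different admissible signals can produce the same data with $z=0$.
\item For $\eps=0$, $\gamma=\Delta=6$, $\kappa=3$ and $r=1$, no estimator satisfies \eqref{eq:mainbound} with $C$ independent of $L$, even without outliers.
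\item If $K$ is replaced by the Ricker wavelet $(1-t^2)e^{-t^2/2}$, the same failure occurs for some separated sampling pattern with four samples per spike ($\eps=2$).
\end{enumerate}
\end{proposition}

The Gaussian and Ricker kernels are treated in parallel in \cite{BF}. The last statement shows that their thresholds are different.

\subsection{Related Work}

The guarantees of \cite{BF} were extended to two dimensions in \cite{MBF}, again for separations larger than the kernel width. Positive spikes need no separation \cite{SRR,ETTTT}, and stability for clustered positive spikes is studied in \cite{MC}. These arguments depend on positivity. For signed clusters and low-pass Fourier data, stability goes back to Donoho \cite{Donoho}, and minimax rates with the exponent $2r-1$ appear in \cite{BGY}.

In the finite-rate-of-innovation literature, exact recovery from Gaussian samples relies on a uniform grid \cite{VMB}. Methods for general kernels or nonuniform samples are proposed in \cite{UBD,PBV,Ying}, without a sampling theorem. Michaeli and Eldar \cite{ME} prove convergence of least-squares methods under the hypothesis that the sampling map is stable. When the spikes lie on a \emph{known} lattice the problem is linear, and Gr\"ochenig, Romero and St\"ockler \cite{GRS} showed that any sampling density above one per lattice site suffices. Proposition~\ref{prop:ineq} below is a counterpart of their theorem for irregular and colliding nodes of varying density. As in their work, we use Beurling's method of weak limits.

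For outliers, Kaltofen and Pernet \cite{KP} deduced from Descartes' rule that $2k+2q$ values, $q$ of them wrong, determine a real $k$-term sum. They left efficient decoding open. The polynomial-time decoder of \cite{KY} uses on the order of $kq$ structured evaluations.

The convex iteration borrows three ideas. These are the error-locator polynomial of Welch and Berlekamp \cite{WB} (see \cite{AK} for noisy real data), linearized rational fitting \cite{Levy,SK} (see \cite{GB} for its use with spikes), and repeated decoding of the residual (compare \cite{UBD,KKP}). We are not aware of an earlier theorem that gives efficient recovery of clustered signed spikes from nonuniform Gaussian samples at the optimal rate, uniformly in the length of the signal.

\section{Proof of the Sampling Inequality}\label{sec:ineq}

In this section and the next, constants depend only on $\eps,\gamma,\Delta,\kappa,r$ unless stated otherwise. We may decrease $\Delta$, so we assume that $\Delta\le1$ is a power of two. Set
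\[
\gamma':=\gamma+1,\qquad f(k):=\max\{k,\,(1+\eps/2)k-1\}.
\]
The following inequality will be applied to the difference of two signals, and to the samples that are clean for both.

\begin{proposition}[Proof in Section~\ref{sec:limit}]\label{prop:ineq}
There are constants $R$ and $C_0$ with the following property. Let $Z$ be a finite $(\Delta/2,2r)$-regular set and let $S_0$ be $\kappa$-separated. Assume that
\begin{equation}\label{eq:hall}
\big|S_0\cap[t-\gamma',t'+\gamma']\big|\ge f\big(|Z\cap[t,t']|\big)
\end{equation}
for all $t,t'\in Z$ with $0\le t'-t\le R$. Then every real measure $\nu$ on $Z$ satisfies
\[
\|\nu\|_*\le C_0\sup_{s\in S_0}|(K*\nu)(s)| .
\]
\end{proposition}

\subsection{Dual Combinations}

As in \cite{BF}, we test the signal against a \emph{dual combination} $Q(t)=\sum_iq_iK(s_i-t)$. Ours will vanish at all nodes but one in a long window. It uses as many samples as there are nodes in the window, and these samples are consecutive. Because of the surplus, they are more concentrated than the nodes, and this forces $Q$ to be very small outside the window.

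The function $e^{t^2/2}Q(t)$ is an exponential sum. The next lemma controls its growth.

\begin{lemma}[Proof in Section~\ref{sec:growth}]\label{lem:growth}
Let $s_1<\dots<s_k$ and $\tau_1\le\dots\le\tau_{k-1}$ be real, and set $\omega(t):=\prod_i(t-\tau_i)$. There is a probability measure on $[s_1,s_k]$ whose Laplace transform $h$ satisfies
\[
\omega h\in\operatorname{span}\{e^{s_1t},\dots,e^{s_kt}\}.
\]
Moreover, if $\omega(x)\ne0$ and exactly $j$ of the $\tau_i$ are smaller than $x$, then
\begin{equation}\label{eq:growth}
s_{j+1}-\sum_{\tau_i<x}\frac1{x-\tau_i}\ \le\ \frac{h'(x)}{h(x)}\ \le\ s_{j+1}+\sum_{\tau_i>x}\frac1{\tau_i-x}.
\end{equation}
\end{lemma}

Here the Laplace transform of a measure $m$ is $\int e^{st}dm(s)$.

The lemma leads to a uniqueness theorem for infinite trains in which nodes may have collided. A \emph{distribution on a multiset} $Z$ is a real distribution that, at each point of multiplicity $k$, is a combination of derivatives of the Dirac measure of order less than $k$. Cardinalities of multisets count multiplicity.

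\begin{lemma}[Proof in Section~\ref{sec:unique}]\label{lem:unique}
Let $Z$ be a multiset with a bounded number of points per unit interval, and let $S_0$ be $\kappa$-separated. Assume that \eqref{eq:hall} holds for all $t\le t'$ in $Z$. If $\nu$ is a distribution on $Z$ such that $\|\nu\|_*<\infty$ and $K*\nu=0$ on $S_0$, then $\nu=0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:growth}: Growth of an Exponential Sum}\label{sec:growth}

By counting dimensions, some nonzero $v$ in the span vanishes at the $\tau_i$, with multiplicity. It is the Laplace transform of a measure with $k$ atoms, which has at most $k-1$ sign changes.

Suppose that the transform of a measure $m$ on $[s_1,s_k]$ vanishes at $\tau$. By integration by parts, its quotient by $t-\tau$ is the transform of the function
\[
-e^{-\tau s}\int_{(-\infty,s]}e^{\tau u}\,dm(u).
\]
The integral vanishes on both sides of $[s_1,s_k]$. By Rolle's argument it has at least one sign change fewer than $m$. After $k-1$ divisions, $h:=v/\omega$ is the transform of a measure of one sign, which we normalize. In particular $h>0$ on $\R$. This also proves the classical fact \cite{Karlin} that a nonzero sum of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity. Consequently $h$ is unique.

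Let $v_p=\omega_ph_p$ be the function obtained in this way from $s_1,\dots,s_p$ and $\tau_1,\dots,\tau_{p-1}$. Consider
\[
\rho_p(t):=\frac{v_{p+1}(t)}{v_p(t)}=(t-\tau_p)\frac{h_{p+1}(t)}{h_p(t)} .
\]
For any real $c$, the function $v_{p+1}-cv_p=\omega_ph_p(\rho_p-c)$ is a nonzero sum of $p+1$ exponentials. It has at most $p$ zeros, and $\omega_p$ accounts for $p-1$ of them. Hence $\rho_p$ is injective, and therefore monotone. Since $\rho_p(\tau_p)=0$, the function $|\rho_p|$ decreases on $(-\infty,\tau_p)$. For $p\ge j+1$, taking the logarithmic derivative at $x$ gives
\[
\frac{h_{p+1}'(x)}{h_{p+1}(x)}-\frac{h_p'(x)}{h_p(x)}\le\frac1{\tau_p-x}.
\]
Also $h_{j+1}'/h_{j+1}\le s_{j+1}$, because $h_{j+1}$ is the transform of a positive measure on $[s_1,s_{j+1}]$. Summing over $p=j+1,\dots,k-1$ proves the upper bound in \eqref{eq:growth}. The lower bound follows by reflection.\qed

\subsection{Proof of Lemma~\ref{lem:unique}: Uniqueness}\label{sec:unique}

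Suppose that $\nu\neq0$. Removing points from $Z$ preserves \eqref{eq:hall}. We may therefore assume that each multiplicity is exactly one more than the order of $\nu$ at that point. After a translation, list $Z$ with multiplicity as $\dots\le t_{-1}\le t_0=0\le t_1\le\cdots$. The list may be finite in either direction. In this proof, constants may depend on $\nu$ and $Z$.

\paragraph{Choice of samples.}
Index $S_0$ increasingly by consecutive integers. Let $\alpha_j$ be the largest index of a sample in $(-\infty,t_j+\gamma']$, and let $\beta_j$ be the smallest index of a sample in $[t_j-\gamma',\infty)$. By \eqref{eq:hall},
\begin{equation}\label{eq:ab}
\alpha_j-\beta_i+1\ge f(j-i+1)\qquad(i\le j).
\end{equation}
Since $f(k)\ge k$, we have $\beta_i-i\le\alpha_j-j$ for $i\le0\le j$. Shift the indices of the samples so that
\[
\beta_i-i\le0\le\alpha_j-j\qquad(i\le0\le j).
\]
Then $s_j$ exists whenever $t_j$ does. Also $|s_0|\le\gamma'$, so $\beta_0\ge-2\gamma'/\kappa$. For $j\ge0$, inequality \eqref{eq:ab} with $i=0$ now gives $\alpha_j-j\ge\eps j/2-1-2\gamma'/\kappa$. By separation, $s_j\le t_j+\gamma'-\kappa(\alpha_j-j)$. The same reasoning applies on the left. With $c:=\kappa\eps/2$ we obtain
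\begin{equation}\label{eq:lag}
s_j\le t_j-cj+C,\qquad s_{-j}\ge t_{-j}+cj-C\qquad(j\ge0).
\end{equation}

\paragraph{The dual combination.}
Let $W$ be large. Apply Lemma~\ref{lem:growth} to the exponents $\{s_j:|t_j|\le W\}$ and the zeros $\{t_j:|t_j|\le W,\ j\neq0\}$, and set
\[
Q(t):=e^{-t^2/2}\,\omega(t)\,h(t).
\]
This is a combination of kernels centered at points of $S_0$, so $\nu(Q)=0$.

For $x>0$, let $j(x)$ be the largest $j\ge0$ such that $t_j\le\min(x,W)$, and define
\[
\lambda(x):=x-t_{j(x)}+c\,j(x)\ge0 .
\]
For each integer $p\ge1$, choose $x_p\in[p,p+1)$ whose distance from $Z$ is at least a fixed positive constant. This is possible because $Z$ has bounded density. At $x_p$ the sums in \eqref{eq:growth} are $O(\log W)$, and the exponent that appears there is $s_{j(x_p)}$ in the present indexing. By \eqref{eq:lag},
\begin{equation}\label{eq:slope}
h'(x_p)/h(x_p)\le p-\lambda(x_p)+C\log W .
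\end{equation}

If $\lambda(x_p)\le y$, then $x_p\in[t_j,t_j+y]$ for some $0\le j\le y/c$. This happens for at most $(y/c+1)(y+2)$ values of $p$. Taking $y$ to be a small multiple of $\sqrt X$, we find that $\sum_{p\le X}\lambda(x_p)\ge c'X^{3/2}$ for all large integers $X$, with $c'>0$ independent of $W$.

The function $\log h$ is convex and vanishes at zero. Hence $\log h(X)\le\sum_{p\le X}h'(x_p)/h(x_p)$. Combine this with \eqref{eq:slope}, use convexity between integers, and argue symmetrically on the left. The result is
\[
\log h(x)\le\frac{x^2}2-c'|x|^{3/2}+C|x|\log|x|\qquad(|x|\ge W/2).
\]
For such $x$ and $|y|\le1$ we have $|h(x+\ii y)|\le h(x)$. We also have $|\omega(x+\ii y)|\le\exp(C|x|\log|x|)$, because $\omega$ has $O(W)$ zeros, all in $[-W,W]$. For large $W$, Cauchy's estimates therefore give
\begin{equation}\label{eq:Qtail}
\max_{l\le2r-1}|Q^{(l)}(x)|\le\exp\big(-c'|x|^{3/2}/2\big)\qquad(|x|\ge W-2).
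\end{equation}

\paragraph{Conclusion.}
Let $\chi$ be a smooth cutoff that is supported in $[-W,W]$, equals one on $[-W+1,W-1]$, and has derivatives bounded independently of $W$. By \eqref{eq:Qtail}, a partition of unity and the bound $\|\nu\|_*<\infty$, we have $\nu((1-\chi)Q)\to0$ as $W\to\infty$.

Let $l$ be the order of $\nu$ at the origin. The function $Q$ vanishes to order exactly $l$ there, and to the full multiplicity at every other node in $[-W,W]$. Thus $\nu(\chi Q)$ is a fixed nonzero multiple of $Q^{(l)}(0)$, and
\[
|Q^{(l)}(0)|=l!\prod_{0<|t_j|\le W}|t_j|
\]
is bounded away from zero. This contradicts $\nu(Q)=0$.\qed

\subsection{Proof of Proposition~\ref{prop:ineq}: Passing to the Limit}\label{sec:limit}

Suppose that no pair $(R,C_0)$ works. Then for each integer $p$ there are $Z_p,S_p,\nu_p$ that satisfy the hypotheses with $R=p$, and such that $\|\nu_p\|_*=1$ and $|K*\nu_p|\le1/p$ on $S_p$. After a translation, $|\nu_p(\varphi_p)|\ge1/2$ for some test function $\varphi_p$ supported in $[0,1]$.

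Along a subsequence, $S_p$ converges locally to a $\kappa$-separated set $S_0$, and $Z_p$ converges locally to a multiset $Z$ of bounded density with multiplicities at most $2r$. The intervals in \eqref{eq:hall} are closed, so that inequality passes to the limit. It then holds for all $t\le t'$ in $Z$.

Let $t\in Z$ have multiplicity $k$, and let $t_{p,1},\dots,t_{p,k}$ be the points of $Z_p$ that converge to it. Near $t$, the measure $\nu_p$ is a combination of divided differences:
\[
\varphi\mapsto\sum_{l<k}b_{p,l}(t)\,\varphi[t_{p,1},\dots,t_{p,l+1}].
\]
The coefficient $b_{p,l}(t)$ is obtained by testing $\nu_p$ against $\prod_{i\le l}(\,\cdot-t_{p,i})$ times a fixed cutoff around $t$, so it is bounded in $p$. Along a diagonal subsequence, all these coefficients converge to limits $b_l(t)$. Hence $\nu_p$ converges to the distribution
\[
\nu(\varphi):=\sum_t\sum_lb_l(t)\,\varphi^{(l)}(t)/l!
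\]
on $Z$, and $\|\nu\|_*\le1$.

Divided differences of $\varphi_p$ of order at most $2r-1$ are bounded by one. It follows that $\sum_{t\in[0,1]}\sum_l|b_l(t)|\ge1/2$, so $\nu\ne0$. On the other hand, $\|\nu_p\|_*=1$ and the decay of $K$ imply that $K*\nu_p\to K*\nu$ locally uniformly. So $K*\nu=0$ on $S_0$, which contradicts Lemma~\ref{lem:unique}.\qed

\section{Proof of the Sampling Theorem (Theorem~\ref{thm:main})}\label{sec:dp}

The algorithm halves its error at each step.

\begin{lemma}\label{lem:halve}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $\eta$ be a power of two with $\max(8C_0\xi,2^{-B})\le\eta\le2^B$. Suppose that we know a measure $\mu_0$, with $(\Delta/2,r)$-regular support in $[0,L)$ and with locations and amplitudes having $2B+O(1)$ binary places, such that $\|\mu-\mu_0\|_*\le\eta$ and all amplitudes are at most $2^B$ in magnitude. Then we can compute in polynomial time a measure $\mu_1$ of the same kind with $\|\mu-\mu_1\|_*\le\eta/2$.
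\end{lemma}

To prove the theorem, start with $\mu_0=0$ and $\eta=2^B$. Apply the lemma until $\eta<\max(8C_0\xi,2^{-B})$, which takes at most $2B+1$ steps.

The proof of the lemma describes $(\mu-\mu_0)/\eta$ by its local moments. These need only constant precision, however small $\eta$ is.

\subsection{Local Descriptions}

Fix a power of two $\delta_0\le\Delta/(40r)$. It defines a grid $\delta_0\Z$ with half-open cells $[a,a+\delta_0)$. Set $D:=4r/\delta_0$. Below, $i$ ranges over the integers in $[-\gamma-2,L+\gamma+2]$.

The measures $\mu$ and $\mu_0$ together have at most $12r/\Delta$ atoms in $[i-1,i+2)$. Hence some grid point $c_i\in[i,i+1)$ is at distance at least $\delta_0$ from all of their atoms. For these cuts, which the algorithm does not know, testing against smooth cutoffs gives
\begin{equation}\label{eq:mom}
\Big|\int_{[c_i,c_{i+1})}(t-i)^l\,d(\mu-\mu_0)\Big|\le C_1\eta\qquad(0\le l<D).
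\end{equation}
Conversely, let $\nu$ have at most $D$ atoms, all in $[i,i+2]$. Replacing $K(s-\cdot)$ by its Newton interpolation polynomial at these atoms gives
\begin{equation}\label{eq:momK}
|(K*\nu)(s)|\le Ce^{-(s-i)^2/4}\max_{l<D}\Big|\int(t-i)^l\,d\nu\Big| .
\end{equation}

Let $0<\delta<1$ be a rational constant, to be chosen later. A \emph{label} at $i$ consists of:
\begin{itemize}
\setlength\itemsep{0em}
\item grid points $c_i\in[i,i+1)$ and $c_{i+1}\in[i+1,i+2)$, which define $J_i:=[c_i,c_{i+1})$;
\item a count in $\{0,\dots,r\}$ for each grid cell in $J_i\cap[0,L)$;
\item a vector $m_i\in(\delta\Z)^D$ with entries of magnitude at most $C_1+1$;
\item a subset of $S\cap[i,i+1)$, whose elements are declared corrupted.
\end{itemize}
The number of labels at $i$ is bounded by a constant.

A label is \emph{realizable} if there is a measure $\mu^{(i)}$ on $J_i\cap[0,L)$, with at most the prescribed number of atoms in each grid cell and with amplitudes of magnitude at most $2^B$, such that
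\begin{equation}\label{eq:real}
\Big|\int_{J_i}(t-i)^l\,d(\mu^{(i)}-\mu_0)-\eta\,m_{i,l}\Big|\le\delta\eta\qquad(0\le l<D).
\end{equation}
This is a system of boundedly many polynomial inequalities, of bounded degree, in boundedly many variables. Such a system can be decided, and an algebraic solution computed, in time polynomial in the bit length of its coefficients, with an absolute exponent \cite{BPR}.

For each realizable label we compute one solution. We round its locations down and its amplitudes toward zero, keeping $2B+O(1)$ binary places. The atoms stay in their grid cells, and \eqref{eq:real} still holds with $2\delta\eta$ on the right. From now on $\mu^{(i)}$ denotes this rounded representative.

\subsection{Assembling the Labels}

By \eqref{eq:momK} we can fix $W=W(\delta)$ with the following property. Suppose that each $J_j$ carries a measure with at most $D$ atoms, whose first $D$ moments about $j$ are at most $(C_1+3)\eta$. Then those with $|j-i|>W$ contribute at most $\delta\eta$ in total to the convolution on $[i,i+1)$.

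We look for a sequence of realizable labels that satisfies four conditions.
\begin{enumerate}
\setlength\itemsep{0em}
\item Neighboring labels agree on their common cut.
\item The counts in any $\Delta/\delta_0$ consecutive grid cells add up to at most $r$.
\item For grid points $0\le a<b\le L$ with $b-a\le R+2$, inequality \eqref{eq:surplus} holds for the declared outliers, with $|T\cap[a,b]|$ replaced by the total count in $[a,b)$.
\item Every sample $s\in[i,i+1)$ that is not declared corrupted, with measured value $y(s)$, satisfies
\[
\Big|y(s)-(K*\mu_0)(s)-\sum_{|j-i|\le W}\big(K*(\mu^{(j)}-\mu_0|_{J_j})\big)(s)\Big|\le\xi+C_2\delta\eta .
\]
The left side is evaluated to accuracy $\delta\eta$.
\end{enumerate}

Such a sequence exists. Take the cuts and the rounded moments from \eqref{eq:mom}, together with the true counts and the true outliers. These labels are realizable, and conditions 1--3 hold. The moments of $\mu^{(j)}-\mu|_{J_j}$ are at most $3\delta\eta$. By \eqref{eq:momK} and the choice of $W$, condition 4 holds with a constant $C_2$ that does not depend on $\delta$.

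Each condition involves a bounded number of consecutive labels. A valid sequence can therefore be found by dynamic programming from left to right, with a bounded number of states at each position. Let $\mu_1:=\sum_i\mu^{(i)}$ be the resulting measure, $T_1$ its support, and $\cN_1$ the declared outliers. By condition 2, $T_1$ is $(\Delta/2,r)$-regular.

Set $Z:=T\cup T_1$ and $S_0:=S\setminus(\cN\cup\cN_1)$. We check \eqref{eq:hall}. Let $t\le t'$ be points of $Z$ with $t'-t\le R$, and let $[a,b)$ be the smallest union of grid cells that contains $[t,t']$. Put $k:=|T\cap[a,b)|$ and $k_1:=|T_1\cap[a,b)|$. Averaging \eqref{eq:surplus} and condition 3 gives
\[
\big|S_0\cap[a-\gamma,b+\gamma]\big|\ge k+k_1+\tfrac12\big(\lfloor\eps k\rfloor+\lfloor\eps k_1\rfloor\big)\ge f(k+k_1),
\]
which implies \eqref{eq:hall}.

By condition 4, $|K*(\mu-\mu_1)|\le2\xi+(C_2+2)\delta\eta$ on $S_0$. Choose $\delta\le1/(4C_0(C_2+2))$. Proposition~\ref{prop:ineq} then gives
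\[
\|\mu-\mu_1\|_*\le2C_0\xi+\eta/4\le\eta/2 .
\]
This proves Lemma~\ref{lem:halve} and Theorem~\ref{thm:main}.\qed

\section{Proof of Recovery by Convex Programming (Theorem~\ref{thm:convex})}\label{sec:convex}

In this section all constants, including those in $O(\cdot)$, depend only on $\eps$, and $N$ is large. Define
\[
m:=\lceil\eps N/30\rceil,\quad d:=2(r+m),\quad\Omega:=\pi(d+m),\quad Y:=\pi(d+2m),\quad H:=\lceil3^{60/\eps}\rceil .
\]
Since $N-2(r+q)\ge\eps N/3\ge5m$, we have
\begin{equation}\label{eq:budget}
4\pi m\le Y\le\pi(N-2q-m).
\end{equation}
The proof compares two bandwidths. The samples approximately determine the spectrum of the current error up to frequency $Y$. The error has $d$ poles per cell, so it is controlled by its spectrum up to any frequency sufficiently above $\pi d$. The cutoff $\Omega$ lies between these values.

\subsection{A Convex Class of Denominators}

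Let $J$ be a finite set of consecutive integers and let $k\le N$. Set $u_{J,k}(\zeta):=\prod_{j\in J}(\zeta-j)^{k+m}$. Let $\Gamma_J$ be the boundary of the rectangle
\[
\min J-H<\re\zeta<\max J+H,\qquad|\im\zeta|<H .
\]
Define $\cP(J,k)$ to be the set of real monic polynomials $p$, of the same degree as $u_{J,k}$, such that
\begin{equation}\label{eq:cell}
|p/u_{J,k}-1|\le1/2\quad\text{on }\Gamma_J .
\end{equation}
By the maximum principle, \eqref{eq:cell} also holds outside the rectangle. So the roots of $p$ lie inside it, and $\cP(J,k)$ is compact and convex. The $m$ additional roots per cell allow this one convex set to accommodate every configuration of points.

\begin{lemma}\label{lem:dummy}
Given at most $k$ points in each cell $I_j$, $j\in J$, some $p\in\cP(J,k)$ vanishes at all of them.
\end{lemma}

\begin{proof}
Add points if necessary, and write the points in $I_j$ as $j+x_1,\dots,j+x_k$. Let $\phi_j(v):=\prod_i(1-x_iv)$, and let $\theta_j$ be the Taylor polynomial of degree $m$ of $1/\phi_j$. On the unit disc $|1/\phi_j|\le2^k$. Since $H^{m-1}\ge3^N$, Cauchy's estimates give
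\[
|\phi_j(v)\theta_j(v)-1|\le2\cdot3^N|v|^{m+1}\le2|v|^2\qquad(|v|\le1/H).
\]
Set $p(\zeta):=u_{J,k}(\zeta)\prod_j(\phi_j\theta_j)\big(1/(\zeta-j)\big)$. This is a real monic polynomial with the required roots. On $\Gamma_J$ we have $\sum_j|\zeta-j|^{-2}\le4/H$. Hence $|p/u_{J,k}-1|\le e^{8/H}-1\le1/2$.
\end{proof}

From now on $J:=\{1,\dots,L\}$, $u:=u_{J,r}$ and $\Gamma:=\Gamma_J$. Let $\cF$ be the class of functions $a/p$, where $p\in\cP(J,r)$ and $a$ is a real polynomial of lower degree. By Lemma~\ref{lem:dummy}, $G\in\cF$. Define
\[
(\cK E)(s):=\frac1{2\pi\ii}\oint_\Gamma K(s-\zeta)E(\zeta)\,d\zeta,\qquad
\Phi_E(\omega):=\frac1{2\pi\ii}\oint_\Gamma e^{-\ii\omega\zeta}E(\zeta)\,d\zeta .
\]
Then $\cK G=K*\mu$. If $E$ is a difference of two elements of $\cF$, then
\begin{equation}\label{eq:fourier}
E(\zeta)=-\ii\int_0^\infty e^{\ii\omega\zeta}\Phi_E(\omega)\,d\omega,\qquad
\Phi_E(\omega)=\frac{e^{\omega^2/2}}{\sqrt{2\pi}}\int_{\im s=y}(\cK E)(s)\,e^{-\ii\omega s}ds .
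\end{equation}
The first identity holds for $\im\zeta\ge H$, by Cauchy's formula. The second holds for every $y$, by the formula for the Fourier transform of $K$. Let $E_\Omega$ denote the first integral truncated at $\omega=\Omega$.

\begin{lemma}[Proof in Section~\ref{sec:reverse}]\label{lem:reverse}
There is an integer $H_1\ge2H$, depending only on $\eps$, such that every difference $E$ of two elements of $\cF$ satisfies
\[
\|E\|_{L^2(\Gamma)}\le e^{O(N)}\|E\|_{H_1},\qquad\|E-E_\Omega\|_{H_1}\le\tfrac1{16}\|E\|_{H_1}.
\]
\end{lemma}

\subsection{The Iteration}\label{sec:iter}

For $V>0$, let $\cH_V$ be the Hardy space $H^2$ of the strip $|\im s|<V$, restricted to functions that are real on $\R$. Its norm is $\|\cdot\|_V$, and $\|F\|_y\le\|F\|_V$ for $|y|\le V$. The Blaschke factor
\[
b_V(s):=\tanh\frac{\pi s}{4V}
\]
has modulus one on the boundary of the strip. Its only zero in the strip is a simple zero at the origin.

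Let $J':=\{1-M,\dots,L+M\}$, and set
\[
\Theta(s):=\prod_{j\in J'}b_Y(s-j)^{q+m},\qquad\lambda:=\Theta/u_{J',q}.
\]
The function $\lambda$ is analytic and has no zeros for $|\im s|\le Y$. Fix a constant $A\ge3$ such that
\begin{equation}\label{eq:A}
2\int_A^\infty\log\coth(\pi x/4)\,dx\le\eps/30 .
\end{equation}
Take $C$ in Theorem~\ref{thm:convex} so large that $M\ge2AY+1$ and $Y>H_1$. Finally, let
\[
\Lambda:=\{x+\ii H_1:\ 1-AY\le x\le L+AY\}.
\]

Start with $G_0:=0$. Given $G_\ell\in\cF$, form the residuals $v_i:=y_i-(\cK G_\ell)(s_i)$ and carry out three steps.
\begin{enumerate}
\item \emph{Remove the outliers.} Solve
\begin{equation}\label{eq:prog1}
\underset{F\in\cH_Y,\ P\in\cP(J',q)}{\text{minimize}}\ \|F\|_Y\quad\text{subject to}\quad F(s_i)=\lambda(s_i)P(s_i)v_i,\quad i=1,\dots,n,
\end{equation}
and set $\tilde g:=F/(\lambda P)$ on $\Lambda$.
\item \emph{Deconvolve the low frequencies.} Set
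\[
\tilde E(\zeta):=-\ii\int_0^\Omega e^{\ii\omega\zeta}\,\frac{e^{\omega^2/2}}{\sqrt{2\pi}}\int_\Lambda\tilde g(s)e^{-\ii\omega s}\,ds\,d\omega .
\]
\item \emph{Fit a rational function.} Solve, over real polynomials,
\begin{equation}\label{eq:prog2}
\underset{p\in\cP(J,r),\ \deg a<\deg p}{\text{minimize}}\ \Big\|\frac{p\,(G_\ell+\tilde E)-a}{u}\Big\|_{H_1},
\end{equation}
and set $G_{\ell+1}:=a/p$.
\end{enumerate}
Both programs are convex. The first has the following guarantee.

\begin{lemma}[Proof in Section~\ref{sec:decode}]\label{lem:decode}
If $g\in\cH_Y$ satisfies $g(s_i)=v_i$ at all clean samples, then
\[
\|\tilde g-g\|_{L^2(\Lambda)}\le\exp\big(-Y^2+mY+O(N\log N)\big)\,\|g\|_Y .
\]
\end{lemma}

\subsection{Convergence}

Let $E:=G-G_\ell$ and $g:=\cK E$. Suppose first that $z=0$, so that $g(s_i)=v_i$ at the clean samples.

We use the identity $|K(x+\ii y)|=e^{(y^2-x^2)/2}$, with Young's inequality on the horizontal sides of $\Gamma$ and Minkowski's inequality on the vertical sides. Points of the line $\im s=H_1$ outside $\Lambda$ are at horizontal distance at least $2Y$ from $\Gamma$. Therefore
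\[
\|g\|_Y\le Ce^{(Y+H)^2/2}\|E\|_{L^2(\Gamma)},\qquad
\|g\|_{L^2((\R+\ii H_1)\setminus\Lambda)}\le Ce^{-Y^2}\|E\|_{L^2(\Gamma)} .
\]
Extend $\tilde g$ by zero to the whole line. Lemmas~\ref{lem:reverse} and~\ref{lem:decode} give
\[
\|\tilde g-g\|_{H_1}\le\exp\big(-Y^2/2+mY+O(N\log N)\big)\|E\|_{H_1}.
\]
By \eqref{eq:fourier} and Plancherel's theorem,
\[
\|\tilde E-E_\Omega\|_{H_1}\le\sqrt{2\pi}\,e^{\Omega^2/2}\|\tilde g-g\|_{H_1}.
\]
Since $\Omega=Y-\pi m$ and $Y\ge4\pi m$, we have $\Omega^2/2-Y^2/2\le-2mY$. The right side is thus at most $\exp(-mY+O(N\log N))\|E\|_{H_1}$, and $mY\ge4\pi(\eps N/30)^2$. Together with Lemma~\ref{lem:reverse}, this shows that for large $N$
\begin{equation}\label{eq:eighth}
\|\tilde E-E\|_{H_1}\le\tfrac18\|E\|_{H_1}.
\end{equation}

A numerator and denominator of $G$ are feasible in \eqref{eq:prog2}. By \eqref{eq:cell}, their objective value is at most $\frac32\|\tilde E-E\|_{H_1}$. Applying \eqref{eq:cell} to the minimizer gives $\|G_\ell+\tilde E-G_{\ell+1}\|_{H_1}\le3\|\tilde E-E\|_{H_1}$. Hence
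\begin{equation}\label{eq:contract}
\|G_{\ell+1}-G\|_{H_1}\le4\|\tilde E-E\|_{H_1}\le\tfrac12\|G_\ell-G\|_{H_1}.
\end{equation}

If $z\ne0$, we interpolate the noise by
\[
g_z(s):=\sum_iz_i\,e^{-(s-s_i)^2}\prod_{k\ne i}\frac{b_Y(s-s_k)}{b_Y(s_i-s_k)} .
\]
Consider $-\log\prod_{k\neq i}|b_Y(s_i-s_k)|$. The samples in the three cells nearest to $s_i$ contribute at most $3N\log\coth(\pi\kappa/4Y)$. The others contribute at most $2N\int_0^\infty\log\coth(\pi x/4Y)\,dx=\pi NY$. It follows that
\[
\|g_z\|_Y\le e^{O(N^2)}\kappa^{-3N}\|z\|_2 .
\]
Now apply Lemma~\ref{lem:decode} to $g+g_z$. This adds $e^{O(N^2)}\kappa^{-3N}\|z\|_2$ to the right sides of \eqref{eq:eighth} and \eqref{eq:contract}. Since $\|G\|_{H_1}\le\|\mu\|_{\TV}$, iteration gives \eqref{eq:convbound}. The running time is established in Appendix~\ref{app:time}.

\subsection{Proof of Lemma~\ref{lem:reverse}: Low Frequencies Control the Error}\label{sec:reverse}

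We first estimate products of Blaschke factors. For $0\le y<V$, let $\psi(x):=-\log|b_V(x+\ii y)|$. This function is even, decreases for $x>0$, and is at most $\log\coth(\pi|x|/4V)$. Its integral is affine in $y$, by harmonicity. The integral equals $\pi V$ at $y=0$ and vanishes at $y=V$, so $\int\psi=\pi(V-y)$.

For $y\ge1$, the total variation of $\psi$ is $2\log\cot(\pi y/4V)\le2\log2V$. Consequently, for any set of integers $J''$ and any points $c_j\in I_j$,
\begin{equation}\label{eq:green}
\Big|\sum_{j\in J''}\psi(x-c_j)-\int_{\bigcup_{j\in J''}I_j}\psi(x-t)\,dt\Big|\le2\log2V .
\end{equation}

Let $V\ge2H$. Write $E=a/(pp')$ with $p,p'\in\cP(J,r)$, and set
\[
\Theta_0(\zeta):=\prod_{j\in J}b_V(\zeta-j)^d,\qquad F:=a\,\Theta_0/u^2 .
\]
The zeros of $\Theta_0$ cancel those of $u^2$, and $F=O(1/|\zeta|)$. So $F\in\cH_V$, and $\|F\|_V\le\frac94\|E\|_V$ by \eqref{eq:cell}.

On $\Gamma$ and on the lines $\im\zeta=\pm H$ we have $|E|\le4|F|/|\Theta_0|$ and
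\[
-\log|\Theta_0|\le d(\pi V+2\log2V).
\]
On the lines, this follows from \eqref{eq:green}. On the vertical sides of $\Gamma$, it follows from $\sum_{k\ge0}\psi(H+k)\le\int_0^\infty\psi$. Also $\|F\|_H\le\|F\|_V$, and $|F|\le C\|F\|_V$ on $\Gamma$. Hence
\begin{equation}\label{eq:reverse}
\|E\|_H+\|E\|_{L^2(\Gamma)}\le C\exp\big(d(\pi V+2\log2V)\big)\|E\|_V .
\end{equation}

By \eqref{eq:fourier} and Plancherel's theorem, $\|E-E_\Omega\|_V\le e^{-\Omega(V-H)}\|E\|_H$. We have $\Omega-\pi d=\pi m\ge\pi\eps N/30$, as well as $\Omega\le\pi N$ and $d\le N$. So \eqref{eq:reverse} gives
\[
\|E-E_\Omega\|_V\le C\exp\big(-N(\pi\eps V/30-\pi H-2\log2V)\big)\|E\|_V .
\]
Choose $V=H_1$ so that the expression multiplying $-N$ is at least one. Both claims follow for large $N$.\qed

\subsection{Proof of Lemma~\ref{lem:decode}: Removing the Outliers}\label{sec:decode}

For every $P\in\cP(J',q)$, the function $\lambda P$ is bounded and analytic in the strip $|\im s|<Y$, with modulus at most $3/2$ on its boundary. By Lemma~\ref{lem:dummy}, some $P_*\in\cP(J',q)$ vanishes on $\cN$. The pair $(\lambda P_*g,P_*)$ is feasible in \eqref{eq:prog1}. Hence the minimizer $(F,P)$ satisfies $\|F\|_Y\le\frac32\|g\|_Y$.

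The function $F-\lambda Pg$ has norm at most $3\|g\|_Y$ and vanishes at all clean samples. Choose $N-q$ clean samples in each cell, and let $\Theta_1$ be the product of the corresponding factors $b_Y(s-s_i)$. Then $F-\lambda Pg=\Theta_1F_1$ with $\|F_1\|_Y\le3\|g\|_Y$. On $\Lambda$ we have $|\lambda P|\ge|\Theta|/2$, so
\[
|\tilde g-g|\le2\,|F_1|\,|\Theta_1/\Theta| .
\]

Split $\Theta_1$ into $N-q$ products and $\Theta$ into $q+m$ products, each with one zero per cell. Apply \eqref{eq:green} to each of them, with $V=Y$ and $y=H_1$. For $x+\ii H_1\in\Lambda$, the sampled cells cover $[x-AY,x+AY]$. By \eqref{eq:A}, the integral in \eqref{eq:green} then lies between $\pi(Y-H_1)-\eps Y/30$ and $\pi(Y-H_1)$. Thus, on $\Lambda$,
\[
\log|\Theta_1/\Theta|\le-\pi(N-2q-m)(Y-H_1)+\frac{\eps NY}{30}+4N\log2Y\le-Y^2+mY+O(N\log N).
\]
The last step uses \eqref{eq:budget}. Since $\|F_1\|_{H_1}\le\|F_1\|_Y$, the lemma follows.\qed

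\section{Conclusions and Directions for Future Research}\label{sec:concl}

For the Gaussian kernel, spikes of bounded density and separated samples, the threshold for stable recovery in polynomial time is two samples per spike and two per outlier, counted locally. Signs, clustering and irregular sampling do not change it. Several questions remain open.
\begin{itemize}
\setlength\itemsep{0em}
\item Finding an explicit bound for the constant in Theorem~\ref{thm:main}, and its growth as $\eps\to0$.
\item Obtaining a running time polynomial in the density under the local condition \eqref{eq:surplus} alone, without the margin in Theorem~\ref{thm:convex}.
\item Determining the threshold for the Ricker wavelet, which is at least four samples per spike.
\item Treating higher dimensions, where the zero counting in Lemma~\ref{lem:growth} is not available.
\end{itemize}

\appendix

\section{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:noise}}\label{app:cor}

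\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $k:=|T|$. Regularity gives a known bound $k\le k_0=O(L)$. Run the algorithm of Theorem~\ref{thm:main} with a larger precision parameter. By a partition of unity, this gives the moments $m_l:=\int t^ld\mu$, $l\le2k_0$, to any polynomial number of bits in polynomial time.

We finish with Prony's method. The Hankel determinant $\det(m_{i+j})_{0\le i,j<p}$ vanishes for $p>k$. For $p=k$ it equals $\prod_ja_j\prod_{i<j}(t_i-t_j)^2$, which has magnitude at least $2^{-Bk^2}$. Polynomially many bits therefore determine $k$. By Cramer's rule, they also determine the coefficients of $\prod_j(t-t_j)$ to any polynomial precision. The roots of this polynomial are real and $2^{-B}$-separated, so they can be approximated in polynomial time. The amplitudes then solve a Vandermonde system whose determinant has magnitude at least $2^{-Bk^2}$.
\end{proof}

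\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The function $\rho^{2r-1}\varphi((t-x)/\rho)$ is a test function for $\|\cdot\|_*$. This proves the first statement.

For $r=1$, both supports are $4\delta$-separated for some constant $0<\delta\le1/4$. Test $\hat\mu-\mu$ against a bump supported within distance $\delta$ of $t_j$. If $|a_j|\ge C'\xi$, this shows that $\hat\mu$ has a spike $\hat a\,\delta_{\hat t}$ there. Next, let $\chi$ equal one on $[t_j-\delta,t_j+\delta]$ and be supported in $(t_j-2\delta,t_j+2\delta)$. Testing against $\chi$ and $(t-t_j)\chi$ gives $|\hat a-a_j|\le C\xi$ and $|\hat a|\,|\hat t-t_j|\le C\xi$. For large $C'$ we have $|\hat a|\ge|a_j|/2$, and the second statement follows.
\end{proof}

\section{Running Time of the Convex Iteration}\label{app:time}

Here ``poly'' denotes a polynomial in $n$ and $B$. Note that $\kappa\ge2^{-2B}$.

\paragraph{Reduction to finite dimension.}
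The space $\cH_Y$ has reproducing kernel $(4Y)^{-1}\operatorname{sech}(\pi(s-s')/4Y)$. For fixed $P$, the optimal $F$ in \eqref{eq:prog1} is a combination of the kernels at the samples. By Cauchy's determinant formula, their Gram determinant is
\[
(4Y)^{-n}\prod_{i<k}b_Y(s_i-s_k)^2\ge2^{-\mathrm{poly}}.
\]
For fixed $p$, the optimal $a$ in \eqref{eq:prog2} solves a least-squares problem. Its Gram matrix has smallest eigenvalue at least $2^{-\mathrm{poly}}$, because the coefficients of $a$ are bounded by $2^{\mathrm{poly}}$ times its $L^2$ norm on $[0,1]+\ii H_1$. After these eliminations, each program minimizes a convex quadratic function over a set of the form $\cP(J,k)$.

\paragraph{Evaluation.}
The coefficients of these quadratics are obtained by linear algebra from iterated integrals of bounded depth. On the finite contours, the integrands are analytic and bounded by $2^{\mathrm{poly}}$ in a neighborhood of width $1/2$, once $\Gamma$ is moved outward by one unit. Plancherel's theorem converts the integrals over $\R+\ii H_1$ into integrals over $\omega\ge0$. Their integrands are restrictions of entire functions on either side of $\Omega$, obey the same local bounds, and decay exponentially. Piecewise Taylor expansion therefore gives all coefficients to any polynomial number of bits in polynomial time.

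\paragraph{Optimization.}
In coefficient space, $\cP(J,k)$ lies in a ball of radius $2^{\mathrm{poly}}$, because the roots are bounded. It contains a ball of radius $2^{-\mathrm{poly}}$ around $u_{J,k}$, because $|u_{J,k}|\ge1$ on $\Gamma_J$. Membership amounts to univariate polynomial inequalities on four segments, which can be tested in polynomial time.

Given such balls and a membership test, the ellipsoid method minimizes a convex function to additive accuracy $\eta$ in time polynomial in the dimension, the logarithms of the radii and $\log(1/\eta)$ \cite[Section 4.3]{GLS}. A slight contraction toward $u_{J,k}$ makes the output exactly feasible.

\paragraph{Accumulated error.}
The proofs in Section~\ref{sec:convex} use optimality only to bound the two objective values. Solving the programs to accuracy $\eta$ therefore adds at most $2^{\mathrm{poly}}\eta$ to \eqref{eq:contract}. Rounding the residuals acts as dense noise and has the same effect. So a fixed polynomial working precision, and polynomially many iterations, make $\|G_\ell-G\|_{H_1}$ smaller than any prescribed $2^{-\mathrm{poly}}$.

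By Lemma~\ref{lem:reverse}, the same holds on $\Gamma$. Since $\int t^ld\mu=\frac1{2\pi\ii}\oint_\Gamma\zeta^lG(\zeta)\,d\zeta$, the Laurent coefficients of $G_\ell$ approximate the moments of $\mu$. We conclude as in Appendix~\ref{app:cor}, with $k_0=rL$.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part 1.}
Choose disjoint sets of samples $\cN$ and $\cN'$, each with at most $q$ elements per cell, that leave $\max(N-2q,0)\le2r-1$ samples in each cell. For large $L$, fewer than $2rL$ samples remain. Choose $2r$ points in each of $I_1,\dots,I_L$. Some nonzero measure $\nu$ on these points satisfies $K*\nu=0$ at the remaining samples.

Write $\nu=\mu-\mu'$, where each signal has at most $r$ spikes per cell. Let the data equal $K*\mu'$ on $\cN$ and $K*\mu$ elsewhere. They differ from $K*\mu$ only on $\cN$, and from $K*\mu'$ only on $\cN'$.

\paragraph{Part 2.}
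Let $A_{ij}:=K(3i-3j)$ for $1\le i,j\le2k$. In the operator norm induced by $\max_j2^{j-1}|c_j|$ we have
\[
\|A-I\|\le\sum_{l\ge1}(2^l+2^{-l})e^{-9l^2/2}<\tfrac1{10}.
\]
Hence the solution of $Ac=(1,0,\dots,0)^T$ satisfies $|c_1|\ge8/9$ and $|c_j|\le\frac{10}92^{1-j}$.

Let $\nu:=\sum_jc_j\delta_{3j}$ and $S:=\{3j:2\le j\le2k+1\}$. Then $K*\nu$ vanishes at every sample except the last, where it is $O(4^{-k})$. Write $\nu=\mu-\mu'$ by separating even and odd $j$. Give each even $j$ the samples $3j$ and $3j+3$, and each odd $j$ the samples $3j+3$ and $3j+6$. This shows that both signals satisfy \eqref{eq:surplus} with $\eps=0$ and $\gamma=6$. Their data differ by $O(4^{-k})$, while $\|\mu-\mu'\|_*$ is bounded away from zero.

\paragraph{Part 3.}
Let $K^{\mathcal R}$ be the Ricker wavelet. The function $\sum_{j\in\Z}K^{\mathcal R}(s-j)$ is continuous, has period one and has mean zero. It therefore has at least two zeros per period. Let $S$ consist of the integer translates of two such zeros that lie in $[-1,2k+1]$.

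Let $\phi(x):=\sin(\pi x/2k)$ on $[0,2k]$ and $\phi(x):=0$ elsewhere, and set $\nu:=\sum_j\phi(j)\delta_j$. For $s\in S$,
\[
(K^{\mathcal R}*\nu)(s)=\sum_j\big(\phi(j)-\phi(s)\big)K^{\mathcal R}(s-j)=O(1/k).
\]
Separating even and odd $j$ again gives $\nu=\mu-\mu'$. Both signals have separation two and satisfy \eqref{eq:surplus} with $L=2k$, $\eps=2$ and $\gamma=1$. Since $\|\nu\|_*$ is bounded away from zero, \eqref{eq:mainbound} cannot hold uniformly in $k$.\qed

\end{document}
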